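# A short proof for the shrinking projection method with nonsummable errors in uniformly convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the six main theorems of Ibaraki and Saejung (J. Inequal. Appl. 2023:92, 2023) on the inexact shrinking projection method. They concern cutter mappings of type (P) in smooth and uniformly convex Banach spaces, and of types (Q) and (R) in uniformly smooth and uniformly convex ones. A single convexity inequality gives both of their conclusions: an asymptotic bound for the residual when the domain is bounded, and strong convergence when the errors tend to zero and $I-T$ is strongly closed at zero. Exact projections, their convergence theorems, and the weak topology are not needed. For types (Q) and (R), the residual bound involves a convexity modulus whose choice the original statements leave open. We prove the bound for a choice depending only on the space and the radius, and we show that it fails for some other choices.

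**Mathematics Subject Classification:** 47H09; 47J25

**Keywords:** Shrinking projection method; Cutter mapping; Nonsummable errors; Uniform convexity; Approximate minimizer

## 1 Introduction

The shrinking projection method of Takahashi et al. [13] approximates a fixed point by projecting a given point onto a decreasing sequence of convex sets. Kimura [10] allowed the projections to be computed with errors that need not be summable, and need not even tend to zero. Ibaraki and Kimura [7] and Ibaraki and Kajiba [6] applied his scheme to mappings of types (P), (Q), and (R). Ibaraki and Saejung [9] then extended their results to cutter mappings. We give a simpler proof of the main results of [9], namely Theorems 14, 15, 17, 18, 21, and 22 there.

Throughout, $E$ is a smooth and uniformly convex real Banach space and $B_r:=\{x\in E:\|x\|\le r\}$. The *duality mapping* $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and $2Jx$ is the Gâteaux derivative of $\|\cdot\|^2$ at $x$. If $E$ is also uniformly smooth, then $E^*$ is uniformly smooth and uniformly convex, $J$ is bijective, and $J^{-1}$ is the duality mapping of $E^*$ (see [4]). We write the duality pairing in either order.

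Put $V(x,y):=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Directly from this definition,

$$(\|x\|-\|y\|)^2\le V(x,y)\le(\|x\|+\|y\|)^2,\tag{1.1}$$

$$V(z,x)=V(z,y)+V(y,x)+2\langle y-z,Jx-Jy\rangle.\tag{1.2}$$

### 1.1 Cutter mappings and the iteration

Let $C\subset E$ and $T:C\to E$. For $x\in C$, we define the *cut* $H(x)$ in one of three ways:

- type (P): $H(x):=\{z\in C:\langle Tx-z,J(x-Tx)\rangle\ge0\}$;
- type (Q): $H(x):=\{z\in C:\langle Tx-z,Jx-JTx\rangle\ge0\}$;
- type (R): $H(x):=\{z\in C:\langle JTx-Jz,x-Tx\rangle\ge0\}$.

The mapping $T$ is a *cutter mapping* of the given type if its fixed point set $\operatorname{Fix}(T)$ is nonempty and lies in every cut. We say that $I-T$ is *strongly closed at zero* if $v_n\in C$, $v_n\to p\in C$, and $Tv_n\to p$ together imply $Tp=p$. Convergence always means convergence in norm.

Let $\delta_n\ge0$ and $\delta_0:=\limsup_n\delta_n$. Each of the six iterations in [9] starts from $x_1\in C_1:=C$ and has the form

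$$C_{n+1}:=C_n\cap H(x_n),\qquad x_{n+1}\in C_{n+1},\qquad f(x_{n+1})\le\inf_{C_{n+1}}f+\delta_{n+1}\tag{1.3}$$

for a suitable function $f$. If $T$ is a cutter mapping, then every $C_n$ contains $\operatorname{Fix}(T)$. For types (P) and (Q), every $C_n$ is convex when $C$ is.

### 1.2 Projections and retractions

Fix $u\in E$. For types (P) and (Q), the function $f$ and an associated point $a$ are given by

$$(f,a)=(\|\cdot-u\|^2,\ u)\qquad\text{or}\qquad(f,a)=(V(\cdot,u),\ 0).\tag{1.4}$$

In both cases $f-\|\cdot-a\|^2$ is continuous and affine, which lets us treat the two cases together.

The minimizers of these two functions on a nonempty closed convex set $F$ are the *metric projection* $P_Fu$ and the *generalized projection* $\Pi_Fu$, respectively. When $E$ is uniformly smooth, a star marks the corresponding object in $E^*$. In that case, if $JF$ is nonempty, closed, and convex, we put $R_F:=J^{-1}\Pi^*_{JF}J$. This is the sunny generalized nonexpansive retraction of $E$ onto $F$ [11]. We use these mappings only to name the limits.

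### 1.3 Earlier proofs

The proofs in [9] compare $x_n$ with the exact projection of $u$ onto $C_n$, using a different inequality for each kind of projection. They obtain the convergence of the exact projections from the Mosco convergence theorems of Tsukada [15] and of Ibaraki et al. [8]. To get the convergence of $\{x_n\}$, they add a weak compactness and Kadec–Klee argument for the first function in (1.4), and a lemma on the functional $V$ for the second.

We use only the convergence of the monotone real sequence $m_n:=\inf_{C_n}f$. Uniform convexity bounds the distance $d(x_n,C_{n+1})$ in terms of $\delta_n$ and $m_{n+1}-m_n$, and the cut bounds $\|x_n-Tx_n\|$ in terms of this distance. When $\delta_0=0$, the same convexity inequality shows that $\{x_n\}$ is a Cauchy sequence.

Two ingredients come from earlier work. The first is to test minimality at a convex combination and then let the weight tend to $1$. This is done in the proof of [9, Lemma 13], within the approach of Kimura [10]. The second is the Cauchy argument, which goes back to the classical proof that nearest points exist. It is familiar for shrinking methods with exact projections or retractions; see Qin et al. [12] and, recently, Uba [16]. Our contribution is to apply the convexity estimate to $x_n$ and an arbitrary point of a later set. This removes the exact projections from the proof even when $\delta_0>0$. A different model of inexactness, based on allowable ranges, is studied by Takeuchi [14] and Ibaraki [5].

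## 2 Preliminaries

For $x,y\in E$ and $\lambda\in(0,1)$, put

$$\Delta_\lambda(x,y):=\frac{\lambda\|x\|^2+(1-\lambda)\|y\|^2-\|\lambda x+(1-\lambda)y\|^2}{\lambda(1-\lambda)}.$$

The following standard result defines the functions that occur in the statements of the theorems. Apart from the basic facts on duality recalled above, it is the only result quoted in their proofs.

**Lemma 1** (Xu [17]) *Let $r>0$.*

(a) *There is a continuous, strictly increasing, convex function $\underline g_r:[0,2r]\to[0,\infty)$ with $\underline g_r(0)=0$ such that $\underline g_r(\|x-y\|)\le\Delta_\lambda(x,y)$ for all $x,y\in B_r$ and $\lambda\in(0,1)$.*

(b) *If $E$ is uniformly smooth, there is a function $\overline g_r$ of the same kind such that $\Delta_\lambda(x,y)\le\overline g_r(\|x-y\|)$ for all $x,y\in B_r$ and $\lambda\in(0,1)$.*

We call any such $\underline g_r$ a *lower modulus* on $B_r$, and any such $\overline g_r$ an *upper modulus*. They are not unique, and they are arbitrary unless we say otherwise. A bound containing $\underline g_r^{-1}$ is asserted whenever its right-hand side is defined.

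The restriction to $[0,2r]$ of a lower modulus on $B_{3r}$ is a lower modulus on $B_r$. We call a modulus obtained in this way *extendable*. By Lemma 1, an extendable modulus always exists and can be chosen to depend only on $E$ and $r$.

The next fact is due to Kimura [10]; we include its proof.

**Lemma 2** *For $x,y\in B_r$, we have $\underline g_r(\|x-y\|)\le V(x,y)$. If $E$ is uniformly smooth, we also have $V(x,y)\le\overline g_r(\|x-y\|)$.*

*Proof* Let $\lambda\downarrow0$ in Lemma 1. Since $2Jy$ is the derivative of $\|\cdot\|^2$ at $y$,

$$\Delta_\lambda(x,y)\to\|x\|^2-\|y\|^2-2\langle x-y,Jy\rangle=V(x,y).\qquad\square$$

*Remark 3* A cutter mapping satisfies $\operatorname{Fix}(T)=\bigcap_{x\in C}H(x)$, as in the Hilbert space case [3]. Indeed, $z\in H(z)$ gives $\|z-Tz\|^2\le0$ for type (P). For the other types it gives $V(Tz,z)=0$ by (1.2), so $Tz=z$ by Lemma 2. Hence $\operatorname{Fix}(T)$ is closed and convex if $C$ is, for types (P) and (Q), and $J\operatorname{Fix}(T)$ is closed and convex if $JC$ is, for type (R). The notation of Sect. 1.2 therefore applies to $F=\operatorname{Fix}(T)$ in the theorems below.

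## 3 Main results

We first prove a lemma on approximate minimizers, in which no mapping appears. We then apply it to each type of cutter mapping.

### 3.1 A key inequality for decreasing convex sets

**Lemma 4** *Let $(f,a)$ be as in* (1.4). *Let $C_1\supset C_2\supset\cdots$ be convex subsets of $E$ with nonempty intersection, and put $m_n:=\inf_{C_n}f$. Assume that $x_n\in C_n$ and $f(x_n)\le m_n+\delta_n$ for all $n\ge2$.*

(a) *If $C_1-a\subset B_r$, then $\limsup_n d(x_n,C_{n+1})\le\underline g_r^{-1}(\delta_0)$.*

(b) *If $\delta_0=0$, then $\{x_n\}$ converges to a point $p$, and $f(p)<f(w)$ for every $w\in\bigcap_nC_n$ other than $p$.*

*Proof* Let $w\in\bigcap_nC_n$. The sequence $\{m_n\}$ is nondecreasing, so it has a limit $m\le f(w)$.

Let $n\ge2$, $\lambda\in(0,1)$, and $z\in C_n$, and assume that $x_n-a$ and $z-a$ lie in $B_r$. Since $C_n$ is convex and $f-\|\cdot-a\|^2$ is affine, Lemma 1(a) gives

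$$m_n\le f(\lambda z+(1-\lambda)x_n)\le\lambda f(z)+(1-\lambda)(m_n+\delta_n)-\lambda(1-\lambda)\underline g_r(\|x_n-z\|).$$

Rearranging, we obtain the key inequality

$$\underline g_r(\|x_n-z\|)\le\frac{\delta_n}{\lambda}+\frac{f(z)-m_n}{1-\lambda}.\tag{3.1}$$

(a) Taking the infimum over $z\in C_{n+1}$ yields

$$\underline g_r\big(d(x_n,C_{n+1})\big)\le\frac{\delta_n}{\lambda}+\frac{m_{n+1}-m_n}{1-\lambda}.$$

Let $n\to\infty$, and then let $\lambda\uparrow1$.

(b) Now $f(x_n)\to m$, so $\{x_n\}$ is bounded because $f(x)\ge(\|x\|-\|u\|)^2$. Choose $r$ such that $B_r$ contains $w-a$ and every $x_n-a$, and take $\lambda=1/2$. For $z=x_k$ with $k\ge n$, the right-hand side of (3.1) tends to $0$ as $n\to\infty$, uniformly in $k$. Thus $\{x_n\}$ is a Cauchy sequence, and its limit $p$ satisfies $f(p)=m\le f(w)$. If $f(w)=m$, then (3.1) with $z=w$ gives $x_n\to w$, so $w=p$. $\square$

### 3.2 Cutter mappings of type (P)

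**Theorem 5** *Let $E$ be smooth and uniformly convex, let $C\subset E$ be closed and convex, and let $T:C\to E$ be a cutter mapping of type* (P). *Let $(f,a)$ be as in* (1.4), *and let $\{x_n\}$ satisfy* (1.3) *with cuts of type* (P).

(1) *If $C-a\subset B_r$, then $\limsup_n\|x_n-Tx_n\|\le\underline g_r^{-1}(\delta_0)$.*

(2) *If $\delta_0=0$ and $I-T$ is strongly closed at zero, then $\{x_n\}$ converges to the minimizer of $f$ on $\operatorname{Fix}(T)$, that is, to $P_{\operatorname{Fix}(T)}u$ or $\Pi_{\operatorname{Fix}(T)}u$, respectively.*

*Proof* Every $z\in C_{n+1}$ lies in $H(x_n)$, so

$$\|x_n-Tx_n\|^2\le\langle x_n-z,J(x_n-Tx_n)\rangle\le\|x_n-z\|\,\|x_n-Tx_n\|.$$

Hence $\|x_n-Tx_n\|\le d(x_n,C_{n+1})$, and (1) follows from Lemma 4(a).

In (2), Lemma 4(b) gives $x_n\to p\in C$. Then $\|x_n-Tx_n\|\le\|x_n-x_{n+1}\|\to0$, so $p\in\operatorname{Fix}(T)$. Since $\operatorname{Fix}(T)\subset\bigcap_nC_n$, the same lemma shows that $p$ is the unique minimizer of $f$ on $\operatorname{Fix}(T)$. $\square$

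*Remark 6* The two choices in (1.4) give Theorems 14 and 15 of [9], respectively.

### 3.3 Cutter mappings of type (Q)

**Theorem 7** *Let $E$ be uniformly smooth and uniformly convex, let $C\subset E$ be closed and convex, and let $T:C\to E$ be a cutter mapping of type* (Q). *Let $(f,a)$ be as in* (1.4), *and let $\{x_n\}$ satisfy* (1.3) *with cuts of type* (Q).

(1) *If $(C-a)\cup C\subset B_r$, then $\{Tx_n\}\subset B_{3r}$ and*

$$\limsup_nV(Tx_n,x_n)\le\overline g_r\big(\underline g_r^{-1}(\delta_0)\big).\tag{3.2}$$

*Moreover, with $\underline g_r$ chosen extendable,*

$$\limsup_n\|x_n-Tx_n\|\le\underline g_r^{-1}\Big(\overline g_r\big(\underline g_r^{-1}(\delta_0)\big)\Big).\tag{3.3}$$

*If $\{Tx_n\}\subset B_r$, then* (3.3) *holds for every lower modulus.*

(2) *If $\delta_0=0$ and $I-T$ is strongly closed at zero, then $\{x_n\}$ converges to $P_{\operatorname{Fix}(T)}u$ or $\Pi_{\operatorname{Fix}(T)}u$, according to the choice of $f$.*

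*Proof* Let $z\in C_{n+1}$ and assume that $x_n,z\in B_r$. Since $z\in H(x_n)$, identity (1.2) and Lemma 2 give

$$V(Tx_n,x_n)\le V(z,x_n)\le\overline g_r(\|x_n-z\|).\tag{3.4}$$

By (1.1), we also get $(\|Tx_n\|-\|x_n\|)^2\le V(z,x_n)\le4r^2$, so $Tx_n\in B_{3r}$.

(1) Take the infimum over $z\in C_{n+1}$ in (3.4) and apply Lemma 4(a). This proves (3.2). In both cases of (3.3), $\underline g_r$ is the restriction of a lower modulus $\underline g_s$ on a ball $B_s$ containing all $x_n$ and $Tx_n$, where $s=3r$ or $s=r$. Lemma 2 gives $\underline g_s(\|x_n-Tx_n\|)\le V(Tx_n,x_n)$, so (3.3) follows from (3.2).

(2) By Lemma 4(b), $x_n\to p\in C$. Choose $r$ with $\{x_n\}\subset B_r$. Lemma 2 and (3.4) with $z=x_{n+1}$ give

$$\underline g_{3r}(\|x_n-Tx_n\|)\le\overline g_r(\|x_n-x_{n+1}\|)\to0.$$

Thus $p\in\operatorname{Fix}(T)$, and by Lemma 4(b) it is the unique minimizer of $f$ on $\operatorname{Fix}(T)$. $\square$

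*Remark 8* With an extendable $\underline g_r$, Theorem 7 gives Theorems 17 and 18 of [9] with their hypotheses and formulas unchanged. The choice of modulus is not discussed in [9]. There the step from (3.2) to (3.3) implicitly applies Lemma 2 on $B_r$, although $Tx_n$ may lie outside $B_r$. Example 11 shows that (3.3) is false for some lower moduli, so a choice has to be made.

### 3.4 Cutter mappings of type (R)

As in [9], we pass to the dual space.

**Theorem 9** *Let $E$ be uniformly smooth and uniformly convex, let $C\subset E$ be such that $JC$ is closed and convex, and let $T:C\to E$ be a cutter mapping of type* (R). *Let $u\in E$ and*

$$(f,a^*)=(\|J(\cdot)-Ju\|^2,\ Ju)\qquad\text{or}\qquad(f,a^*)=(V(u,\cdot),\ 0).$$

*Let $\{x_n\}$ satisfy* (1.3) *with cuts of type* (R).

(1) *If $(JC-a^*)\cup JC\subset B_r^*$, then, with $\underline g_r$ chosen extendable,*

$$\limsup_n\|x_n-Tx_n\|\le\underline g_r^{-1}\Big(\overline g_r^{\,*}\big((\underline g_r^*)^{-1}(\delta_0)\big)\Big).\tag{3.5}$$

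*The moduli $\underline g_r^*$ and $\overline g_r^{\,*}$ of $E^*$ are arbitrary. If $\{Tx_n\}\subset B_r$, then $\underline g_r$ may be arbitrary too.*

(2) *If $\delta_0=0$ and $I-T$ is strongly closed at zero, then $\{x_n\}$ converges to $J^{-1}P^*_{J\operatorname{Fix}(T)}Ju$ or $R_{\operatorname{Fix}(T)}u$, according to the choice of $f$.*

*Proof* Put $T^*:=JTJ^{-1}:JC\to E^*$. Then $\operatorname{Fix}(T^*)=J\operatorname{Fix}(T)$, and the type (Q) cut of $T^*$ at $Jx$ is $JH(x)$. So $T^*$ is a cutter mapping of type (Q). Since $V^*(Jy,Jx)=V(x,y)$, the function $f\circ J^{-1}$ is $\|\cdot-Ju\|^2$ or $V^*(\cdot,Ju)$. Hence Theorem 7 applies to $T^*$ and $\{Jx_n\}$.

(1) Theorem 7(1) gives $\|Tx_n\|=\|T^*Jx_n\|\le3r$ and

$$\limsup_nV(x_n,Tx_n)=\limsup_nV^*(T^*Jx_n,Jx_n)\le\overline g_r^{\,*}\big((\underline g_r^*)^{-1}(\delta_0)\big).$$

Lemma 2, applied on $B_{3r}$ or on $B_r$ as before, yields (3.5).

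(2) For $x,y$ in any ball $B_r$, Lemma 2 gives

$$\underline g_r(\|x-y\|)\le V(x,y)=V^*(Jy,Jx)\le\overline g_r^{\,*}(\|Jx-Jy\|).$$

So $J^{-1}$ is continuous, and by symmetry so is $J$. Therefore $I-T^*$ is strongly closed at zero. By Theorem 7(2), $\{Jx_n\}$ converges to $P^*_{J\operatorname{Fix}(T)}Ju$ or $\Pi^*_{J\operatorname{Fix}(T)}Ju$. Applying $J^{-1}$ completes the proof. $\square$

*Remark 10* With $\underline g_r$ chosen as in Remark 8, Theorem 9 gives Theorems 21 and 22 of [9]. For the latter, note that $JC\subset B_r^*$ is equivalent to $C\subset B_r$.

### 3.5 The choice of the lower modulus

The proofs of the six theorems are now complete. The following example serves only to show that the choice of $\underline g_r$ in (3.3) and (3.5) cannot be left arbitrary.

*Example 11* There are data satisfying all the other hypotheses of Theorem 7(1), for both choices of $f$, such that (3.3) fails for some pair of moduli. The same holds for Theorem 9(1) and (3.5).

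*The sequence.* Let $(x_n,y_n)$, $n\ge1$, be independent pairs of random variables, each distributed as in the first three rows of the table below. We regard them as elements of $E:=L^q$, where $1<q<2$, and we write $q'$ for the conjugate exponent. Here $Jv=\|v\|_q^{2-q}|v|^{q-1}\operatorname{sgn}v$. Since $\|x_n\|_1=1$ and $\|y_n\|_1=1.2$, this formula gives the last row.

| probability | $0.10$ | $0.88$ | $0.01$ | $0.01$ |
|---|---|---|---|---|
| $x_n$ | $0$ | $10/9$ | $10/9$ | $10/9$ |
| $y_n$ | $0.01$ | $0.01$ | $-0.01$ | $119.01$ |
| $\lim_{q\downarrow1}(Jx_n-Jy_n)$ | $-1.2$ | $-0.2$ | $2.2$ | $-0.2$ |

Let $\mathbf 1$ be the constant function $1$, and put $r:=\|x_n\|_q=(10/9)^{(q-1)/q}>1$. As $q\downarrow1$, we have $r\to1$ and

$$\langle y_n-\mathbf 1,Jx_n-Jy_n\rangle\to0.0348,\qquad\frac{r^2-1}{q-1}\to2\log\frac{10}9<\frac14,$$

$$\|x_n-y_n\|_q\to\|x_n-y_n\|_1>2.16,\qquad\|Jx_n-Jy_n\|_{q'}\to2.2.$$

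None of these quantities depends on $n$. We can therefore fix $q$ such that, for all $n$,

$$\langle y_n-\mathbf 1,Jx_n-Jy_n\rangle>0,\qquad r^2-1<\frac{q-1}4,\tag{3.6}$$

$$\|x_n-y_n\|_q>2r,\qquad\|Jx_n-Jy_n\|_{q'}>2r.\tag{3.7}$$

Let $C:=\{v\in B_r:\int v=1\}$. The $x_n$ are distinct points of $C\setminus\{\mathbf 1\}$. Define $Tx_n:=y_n$, and $Tv:=\mathbf 1$ for all other $v\in C$. By (3.6), $T$ is a cutter mapping of type (Q) with $\operatorname{Fix}(T)=\{\mathbf 1\}$.

Take $u:=0$, so that both functions in (1.4) equal $\|\cdot\|_q^2$, and take $\delta_n:=r^2-1$. For $k>n$, independence gives

$$\langle y_n-x_k,Jx_n-Jy_n\rangle=\langle y_n-\mathbf 1,Jx_n-Jy_n\rangle>0.$$

Hence $x_k\in C_k$. Also $\inf_{C_k}f=f(\mathbf 1)=1$ and $f(x_k)=r^2$. Thus $\{x_n\}$ satisfies (1.3).

*The moduli.* Since $\|\cdot\|^2$ is $2r$-Lipschitz on $B_r$, the function $\overline g_r(t):=4rt$ is an upper modulus. In $L^q$ we have the inequality (see [2])

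$$\tfrac12\big(\|v+h\|_q^2+\|v-h\|_q^2\big)\ge\|v\|_q^2+(q-1)\|h\|_q^2.$$

It shows that the continuous function $\tau\mapsto\|v+\tau h\|_q^2-(q-1)\tau^2\|h\|_q^2$ is midpoint convex, hence convex. So $(q-1)t^2$ is a lower modulus.

Next, in any uniformly convex space and for $r>1$, a lower modulus $g$ on $B_r$ can be enlarged so that its value at $2r$ is at least $2r$. Indeed, the numerator of $\Delta_\lambda(v,w)$ is concave in $\lambda$ and vanishes at $0$ and $1$. Therefore

$$\Delta_\lambda(v,w)\ge\tfrac12\Delta_{1/2}(v,w)=\|v\|^2+\|w\|^2-\tfrac12\|v+w\|^2.$$

By uniform convexity, the right-hand side tends to $2r^2>2r$ as $\|v-w\|\to2r$ with $v,w\in B_r$. So there is $t_0\in(0,2r)$ such that it is at least $2r$ whenever $\|v-w\|\ge t_0$. Then

$$\underline g_r(t):=\max\Big\{g(t),\ \frac{2r(t-t_0)}{2r-t_0}\Big\}$$

is a lower modulus with $\underline g_r(2r)\ge2r$.

*Failure of the bounds.* Apply this enlargement to $g(t)=(q-1)t^2$. By (3.6), $\underline g_r^{-1}(\delta_0)\le1/2$, so

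$$\overline g_r\big(\underline g_r^{-1}(\delta_0)\big)\le2r\le\underline g_r(2r).$$

The right-hand side of (3.3) is thus defined and at most $2r$. By (3.7), the left-hand side exceeds $2r$.

For type (R), use the mapping $JTJ^{-1}$ on $JC\subset L^{q'}$ and the sequence $\{Jx_n\}$, again with $u=0$. Take the above moduli of $L^q$ as the starred moduli, and take an enlarged lower modulus of $L^{q'}$ as the outer one. The right-hand side of (3.5) is again defined and at most $2r$, while the left-hand side exceeds $2r$ by (3.7). $\square$

## 4 Deduced results for maximal monotone operators

The applications considered in [9, Sect. 4] follow in the usual way. Let $A\subset E\times E^*$ and $B\subset E^*\times E$ be maximal monotone operators, each having a zero, and let $\mu>0$. Their resolvents are single-valued mappings on $E$ (see [1]), characterized by

$$\begin{aligned}
y=P_\mu x&\iff J(x-y)\in\mu Ay,\\
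y=Q_\mu x&\iff Jx-Jy\in\mu Ay,\\
y=R_\mu x&\iff x-y\in\mu BJy.
\end{aligned}$$

**Corollary 12** *Let $E$ and $C$ be as in Theorem* 5, 7, *or* 9, *and let $T$ be the restriction to $C$ of $P_\mu$, $Q_\mu$, or $R_\mu$, respectively. Put $Z:=A^{-1}0$ in the first two cases and $Z:=(BJ)^{-1}0$ in the third, and assume that $Z\subset C$. Then the corresponding theorem applies to $T$ with $\operatorname{Fix}(T)=Z$, and $I-T$ is strongly closed at zero.*

*Proof* The characterizations give $\operatorname{Fix}(T)=Z$. Monotonicity, tested against a zero of the operator, gives the cutter inequality. Strong closedness holds because the graph of a maximal monotone operator is closed and, in the last two cases, $J$ is continuous. $\square$

Convex minimization is the special case in which $A$ or $B$ is the subdifferential of a proper lower semicontinuous convex function that attains its minimum.

## 5 Conclusions

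The residual bounds and the convergence statements of [9] all follow from inequality (3.1) and the convergence of the real sequence $\inf_{C_n}f$. The type of the mapping enters only through a short estimate of the residual by the distance from $x_n$ to points of its cut. For types (Q) and (R), the norm bounds hold when the outer lower modulus is taken from $B_{3r}$, which is always possible. They hold for every lower modulus when $\{Tx_n\}\subset B_r$, and they can fail if neither condition is imposed.
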